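# A square-root law for the error of ASTRAL on birth–death species trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed species tree, the error probability of ASTRAL decays exponentially in the number $N$ of gene trees. Existing guarantees are governed by the shortest branch, and for a typical tree on $n$ species they require at least order $n^2$ genes. We determine the asymptotic error with no condition relating $N$ to $n$. Let the species tree come from a birth–death process with speciation rate $\lambda$ and extinction rate $\mu<\lambda$, conditioned on $n$ species. Let the input be independent, error-free gene trees from the multispecies coalescent, with constant population size and one individual per species. We prove that as $n,N\to\infty$ in any manner, the exact version of ASTRAL misses an expected fraction $(\kappa+o(1))/\sqrt N$ of the branches. The constant is given by an explicit integral, and $\kappa\le\sqrt{3/\pi}\,(\lambda-\mu/2)$ in coalescent units. Thus the number of genes needed for a given Robinson–Foulds accuracy does not grow with the number of species. The whole tree is correct with probability $\exp(-\kappa n/\sqrt N)+o(1)$. No method based on gene tree topologies has an expected error of smaller order, and for Yule trees the constant of ASTRAL is optimal in the limit of slow speciation.

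**Keywords:** species tree, asymptotic behaviour, sample complexity, multispecies coalescent, birth–death process

**MSC Classification:** 60F05, 60J80, 60J90, 92D15

## 1 Introduction

Because of incomplete lineage sorting, the genes of a group of species need not share the history of the species themselves. Summary methods address this by estimating a tree for each gene and then combining these trees. One of the most widely used is ASTRAL (Mirarab et al., 2014), which seeks the species tree that shares the most quartets with the input. It is statistically consistent under the multispecies coalescent (MSC; Rannala & Yang, 2003). The optimisation is NP-hard (Lafond & Scornavacca, 2019), and in this paper 'ASTRAL' means any exact solution of it.

Consistency does not tell us how many genes to collect. Roch (2013) computed exponential error rates for three species. Shekhar, Roch, and Mirarab (2018) showed that ASTRAL recovers a tree with $n$ species and shortest internal branch $f$ from $O(f^{-2}\ln n)$ genes when $f$ is small, and that it needs this many in the worst case. Hill, Legried, and Roch (2020) obtained bounds that allow duplication and loss, and McNulty (2026) bounded the number of genes needed for every true branch to occur in some gene tree. Our starting point is the work of Chan, Li, and Scornavacca (2022). They found the exponential decay rate of the error probability and the Robinson–Foulds (RF) error for four species, and bounded the rate for larger trees. One of their aims was to predict the number of genes before a study is carried out.

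These error bounds concern recovery of the entire tree, so they depend on its shortest branch. This branch is not known in advance, and in a large tree it is very short. In a birth–death tree, internal branch lengths have a positive density at zero and $f$ is of order $1/n$. The bound of Shekhar et al. then asks for order $n^2\ln n$ genes, which is out of reach for thousands of species. Some branches will be wrong, and the practical question is how many. This is also the quantity reported in simulation studies (Mirarab, 2019).

In this paper, we answer this question for birth–death species trees and error-free MSC gene trees. As $n,N\to\infty$, the expected fraction of wrong branches is asymptotic to $\kappa/\sqrt N$, however quickly $n$ grows. We also find the limiting probability that no branch is wrong. We then show that no topology-based method improves the order $N^{-1/2}$. To our knowledge, these are the first guarantees on the RF error of ASTRAL that are uniform in the number of species.

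The main difficulty is that ASTRAL is a global optimiser. When $n$ is much larger than $N$, there are many unresolvable branches and many misleading quartets. The placement of one species affects order $n^3$ quartets, while only order $n^2$ quartets tie it to its sister. Errors could therefore spread through the tree. We prove that this does not happen to first order: a typical branch is decided by the average quartet frequencies around it.

These averages were used by Sayyari and Mirarab (2016), together with a Yule prior, to compute branch support. They *assume* that the four clusters around the branch are correct. Gaussian error calculations for a single branch appear in Zhu and Yang (2021). Partial reconstruction has been studied for purpose-built algorithms on sequence data (Daskalakis, Mossel, & Roch, 2011). Quartet methods have also been analysed with independent quartet errors or sampled quartets (Brown & Truszkowski, 2010; Arvanitakis, Chatziafratis, Luo, & Makarychev, 2026). Neither setting covers the dependent quartets considered here.

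## 2 Birth–death species trees

Time runs backwards from the present in coalescent units, so two gene lineages in the same population coalesce at rate 1. Let $\beta$ be a fixed continuous function with $0<\beta_-\le\beta(t)\le\beta_+<\infty$, and put
$$u(t)=\exp\Big(-\int_0^t\beta\Big),\qquad \bar\beta=\int_0^\infty\beta(t)^2u(t)\,dt .$$

We generate the species tree $S$ as follows. Place the set $L$ of $n$ species around a circle in uniformly random order. Give the $n$ gaps between them independent heights, each exceeding $t$ with probability $u(t)$. The populations at time $t$ are the arcs obtained by cutting at all gaps higher than $t$.

The node heights of $S$ are then the $n-1$ smallest of $n$ independent variables, and its ranked topology is uniform. This is a form of the point-process representation of birth–death trees (Gernhard, 2008; Lambert & Stadler, 2013). In particular, consider the birth–death process with rates $\lambda>\mu\ge0$, conditioned on $n$ extant species with a uniform prior on its origin. By Gernhard (2008, Theorem 2.3 and Remark 6.1), its reconstructed tree has the law above with
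$$u(t)=\frac{\lambda-\mu}{\lambda e^{(\lambda-\mu)t}-\mu}.$$
Here $\beta=\lambda-\mu+\mu u$ and $\bar\beta=\lambda-\mu/2$. The Yule model is the case $\mu=0$.

Given $S$, we draw $N$ independent gene trees from the MSC, with one individual per species. Let $w(ab|cd)$ be the fraction of them that display $ab|cd$. ASTRAL returns an unrooted binary tree $T$ maximising the sum of $w$ over its quartets, with ties broken in any way. An internal branch of the unrooted species tree is *missed* if it is absent from $T$. We write $\mathrm{RF}$ for the fraction of the $n-3$ internal branches that are missed, which is the normalised RF distance.

An *age-$h$ tree* is the tree formed by a run of independent gaps, stopped at the first gap higher than $h$. Its number of leaves is geometric with mean $1/u(h)$.

**Definition 1** *Join three independent age-$h$ trees $A,B,C$ into one population at time $h$, and generate one rooted gene tree. Let $\xi_1,\xi_2,\xi_3$ be the fractions of triples $(a,b,c)\in A\times B\times C$ on which it displays $ab|c$, $ac|b$ and $bc|a$. Put*
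$$\sigma^2=\mathbb E\big[(\xi_1-\xi_2)^2\mid A,B,C\big],\qquad 
\kappa=\frac{3}{\sqrt{2\pi}}\int_0^\infty\beta(h)^2u(h)\,\mathbb E_h[\sigma]\,dh,$$
*where $\mathbb E_h$ averages over $A,B,C$.*

Each rooted triple has probability $1/3$, so Jensen's inequality gives $\sigma^2\le2/3$. Equality holds when $A,B,C$ are single leaves, which has probability $u(h)^3$. Hence
$$\sqrt{3/\pi}\int_0^\infty\beta^2u^4\;\le\;\kappa\;\le\;\sqrt{3/\pi}\,\bar\beta. \tag{1}$$
For Yule trees, this gives $0.24\lambda<\kappa<0.98\lambda$.

We can now state our main result.

**Theorem 1** *Under the model above, let $n,N\to\infty$ in any manner. Then:*

1. $\mathbb E[\mathrm{RF}]\sim\kappa/\sqrt N$;
2. $P(T=S)=\exp(-\kappa n/\sqrt N)+o(1)$, *where the trees are compared as unrooted topologies. If $n/\sqrt N\to\rho\in(0,\infty)$, the number of missed branches converges in distribution to a Poisson variable with mean $\kappa\rho$.*

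The proof occupies the next two sections.

## 3 General species tree

In this section the species tree and the gene trees are fixed, and $T$ is any maximiser.

A *cluster* of an unrooted tree is the set of leaves on one side of an edge. A *clade* of $S$ is the set of leaves below a node, and its *stem* is the branch above that node. A proper clade is a cluster, and its branch in the unrooted tree is at least as long as its stem. Put
$$\delta=N^{-1/2}\ln N,\qquad \eta=N^{-0.19}.$$
A stem is *short* if its clade has at least two leaves and its length is less than $\eta$.

If a quartet has an internal path of length $\ell$ in $S$, the MSC gives its correct topology probability $1-\frac23e^{-\ell}$, and each alternative probability $\frac13e^{-\ell}$ (Allman, Degnan, & Rhodes, 2011). The difference is $1-e^{-\ell}$. We call a quartet *accurate* if its three frequencies are within $\delta$ of these probabilities.

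We compare $T$ with trees in which a set of leaves has been gathered at the position of a random member, in the spirit of Zykov symmetrisation. For leaves $a,x$ outside a triple $\tau$, take the topology of $T$ on $\tau\cup\{x\}$, rename $x$ as $a$, and let $w_\tau(a,x)$ be the frequency of the result. Define
$$D_{ax}(\tau)=w_\tau(a,x)-w_\tau(x,x)+w_\tau(x,a)-w_\tau(a,a).$$
We have $|D_{ax}(\tau)|\le2$, and the following properties.

* **(D1)** If $D_{ax}(\tau)\ne0$, then $T$ displays $ax|yz$ for no pair $\{y,z\}\subset\tau$. Indeed, $a$ and $x$ must attach to different arms of the subtree of $T$ spanned by $\tau$.
* **(D2)** If $a$ and $x$ attach to the same arm of $\tau$ in each gene tree, then $D_{ax}(\tau)=0$.
* **(D3)** Suppose a cluster of $S$ contains $a,x$ and avoids $\tau$. If both $\tau\cup\{a\}$ and $\tau\cup\{x\}$ are accurate, then $|D_{ax}(\tau)|\le4\delta$. This is because the two quartets have the same topology and internal path in $S$, up to renaming.

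Given $X\subset L$, call a quartet with $a,x\in X$ and $y,z\in X^c$ *violated* if $T$ does not display $ax|yz$. The set $X$ is a cluster of $T$ exactly when no quartet is violated.

**Lemma 2** *If $2\le|X|\le n-2$, then $\Sigma_1+\Sigma_2+\Sigma_3\le0$, where*
$$\Sigma_1=\sum_{\text{violated}}\big[w(ax|yz)-w(T|_{axyz})\big],$$
$$\Sigma_2=\frac1{|X|}\sum_{\{a,x\}\subset X}\ \sum_{\tau\subset X^c}D_{ax}(\tau),\qquad
\Sigma_3=\frac1{|X^c|}\sum_{\{y,z\}\subset X^c}\ \sum_{\tau\subset X}D_{yz}(\tau).$$

*Proof* Choose $x\in X$ and $y\in X^c$ uniformly. Take the restrictions of $T$ to $X\cup\{y\}$ and to $X^c\cup\{x\}$. Remove $y$ from the first and $x$ from the second, and join the loose ends.

Quartets inside $X$ or inside $X^c$ are unchanged. Quartets with two leaves in $X$ change the score by $\Sigma_1$. A quartet $\tau\cup\{a\}$ with $a\in X$ and $\tau\subset X^c$ changes it by $w_\tau(a,x)-w_\tau(a,a)$. Summing over these quartets and averaging over $x$ gives $\Sigma_2$. In the same way, quartets with three leaves in $X$ give $\Sigma_3$. The expected change cannot be positive, since $T$ is a maximiser. $\square$

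Our first application passes from a known cluster of $T$ to a smaller one.

**Lemma 3** *Let $Z$ be a cluster of $T$, or let $Z=L$. Suppose that every quartet with at least three leaves in $Z$ is accurate. Let $X\subset Z$ be a cluster of $S$ with $2\le|X|\le n/2$ and branch length $\ell$. If*
$$1-e^{-\ell}>6\delta|Z|/|X|,$$
*then $X$ is a cluster of $T$.*

*Proof* Let $b$ be the number of violated quartets. Each has at least three leaves in $Z$, so $\Sigma_1\ge b(1-e^{-\ell}-2\delta)$.

Consider a non-zero term $D_{ax}(\tau)$ of $\Sigma_2$. By (D1), at least two members of $\tau$ lie in $Z$, and removing either of them from $\tau\cup\{a,x\}$ leaves a violated quartet. There are therefore at most $b|Z|/2$ such terms. By (D3), $\Sigma_2\ge-2\delta b|Z|/|X|$.

Similarly, $\Sigma_3$ has at most $b|X|/3$ non-zero terms, so $\Sigma_3\ge-\frac43\delta b$. Lemma 2 now gives $b\,(1-e^{-\ell}-6\delta|Z|/|X|)\le0$, and so $b=0$. $\square$

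When $n$ is polynomial in $N$, we will apply Lemma 3 repeatedly, starting from $Z=L$. This fails for arbitrarily large $n$, because we must then pass too many short branches and inaccurate quartets. The next lemma supplies a starting cluster using local information only. It assumes nothing about how the rest of the species tree, or of any gene tree, is resolved.

**Lemma 4** *Fix positive integers $M,k$, put $k'=50Mk$, and let $N$ be sufficiently large and $n\ge N^{5Mk'}$. Let $K_k\subseteq K_{k+1}\subseteq\dots\subseteq K_{k'}$ be clades of $S$ with $2\le|K_i|\le N^{Mi}$. Suppose that:*

* *(i) for $k\le i<k'$, every gene tree has a cluster containing $K_i$ and contained in $K_{i+1}$;*
* *(ii) every quartet with at least three leaves in $K_{k'}$ is accurate;*
* *(iii) no $K_i$ has a short stem, and no clade $Y$ with $K_k\subsetneq Y\subseteq K_{k'}$ has a child with a short stem.*

*Then $K_k$ is a cluster of $T$.*

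*Proof* We first observe that for $a,x\in K_i$ and $i\le k'-2$,
$$D_{ax}(\tau)=0\quad\text{unless }|\tau\cap K_{i+2}|\ge2. \tag{2}$$
If $\tau$ avoids $K_{i+1}$, then each gene tree has a cluster separating $a,x$ from $\tau$. If $\tau=\{y,z,z'\}$ with $y\in K_{i+1}$ and $z,z'\notin K_{i+2}$, then each gene tree displays both $ay|zz'$ and $xy|zz'$. In either case (D2) applies.

Let $Z$ be a smallest cluster of $T$ containing $K_k$. We show in three steps that $Z=K_k$.

*Step 1: the size of $Z$ is bounded independently of $n$.* Apply Lemma 2 to $X=\{a,x\}\subseteq K_k$, and let $b$ be the number of violated quartets. Those with $y,z\notin K_{k+1}$ contribute 1 each to $\Sigma_1$, so $\Sigma_1\ge b-2n|K_{k+1}|$. By (2), $\Sigma_2\ge-n|K_{k+2}|^2/2$. Since $\Sigma_3=0$, we obtain
$$b\le3n|K_{k+2}|^2.$$

Let $n_1,n_2,\dots$ be the sizes of the subtrees hanging from the path between $a$ and $x$ in $T$, and put $m=n-2-\max_j n_j$. Then
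$$b=\tfrac12\sum_j n_j(n-2-n_j)\ge\tfrac12(n-2)m .$$
The complement of the largest subtree is therefore a cluster containing $a$ and $x$, of size $m+2\le10|K_{k+2}|^2$.

Now fix $a$ and vary $x$. The resulting clusters all contain $a$ and have fewer than $n/2$ leaves, so they are nested. The largest contains $K_k$. Hence $|Z|\le10|K_{k+2}|^2\le N^{7Mk}$.

*Step 2: $Z\subseteq K_{k'}$.* Among the $24Mk$ indices $i=k,k+2,\dots,k+48Mk-2$, there is one with
$$|Z\cap K_{i+2}|\le N^{0.3}|Z\cap K_i|,$$
since otherwise $|Z|>N^{7.2Mk}$. Put $X=Z\cap K_i$ and $U=Z\cup K_{i+2}$, so that $|U|\le2N^{Mk'}$.

Let $b_0$ count the choices of $\{a,x\}\subset X$ and $y\in Z\setminus X$ for which $T$ does not display $ax|yo$. Here $o$ is any leaf outside $Z$, and its choice does not matter. If $X$ is not a cluster of $T$, then $b_0\ge1$. We bound the three sums of Lemma 2.

Every violated quartet has at least three leaves in $Z$, so exactly $b_0(n-|U|)$ of them are not contained in $U$. Each of these contributes at least $\eta/2-2\delta$. This follows from (ii) and (iii) when $y\in K_{i+1}$, and from (i) otherwise. Thus
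$$\Sigma_1\ge b_0(n-|U|)(\eta/2-2\delta)-|U|^4.$$

By (D1) and (2), a non-zero term of $\Sigma_2$ with $\tau\not\subset U$ has $\tau=\{y,y',o\}$, where $y,y'\in Z\cap K_{i+2}$ and $o\notin U$. There are at most $b_0|Z\cap K_{i+2}|(n-|U|)/2$ such terms. Each such $\tau$ avoids $K_i$, so (D3) applies. Therefore
$$\Sigma_2\ge-2\delta N^{0.3}b_0(n-|U|)-|U|^4.$$

A non-zero term of $\Sigma_3$ has $y$ or $z$ in $Z$, by (D1). There are at most $|Z||X^c|$ such pairs, so $\Sigma_3\ge-|U|^4$.

As $\delta N^{0.3}=o(\eta)$, the total is at least $b_0n\eta/4-3|U|^4$. This is positive if $b_0\ge1$, contradicting Lemma 2. Hence $X$ is a cluster of $T$, and the minimality of $Z$ gives $Z=X\subseteq K_{k'}$.

*Step 3: $Z=K_k$.* Suppose not, and let $Y$ be the smallest clade of $S$ containing $Z$. Then $K_k\subsetneq Y\subseteq K_{k'}$. The children of $Y$ divide $Z$ into non-empty parts $Z_1\supseteq K_k$ and $Z_2$. In $T$, replace the rooted subtree on $Z$ by the join of its restrictions to $Z_1$ and $Z_2$.

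By minimality, $Z_1$ is not a cluster of $T$, so at least one rooted triple in $Z$ changes. Any triple that changes has two leaves in one part and one in the other. Together with any leaf outside $Y$, it now has its correct quartet topology, and by (ii) and (iii) it gains at least $\eta/2-2\delta$. All other quartets that change lie inside $Y$. The score therefore increases by at least
$$(n-|Y|)(\eta/2-2\delta)-|Y|^4>0,$$
which is a contradiction. $\square$

## 4 The error at a single branch

We return to the random species tree. We call an event *negligible* if its probability is $o(N^{-1/2})$.

### 4.1 The neighbourhood of a gap

Say that a gap *carries* a branch if the clade formed at that gap has between 2 and $n-2$ leaves. The branch in question separates this clade from its complement. Every internal branch is carried by one gap, except that a branch through the root may be carried by two. By rotational symmetry, it suffices to study one gap.

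Take independent gaps indexed by $\mathbb Z$, and build the circle from those with indices in $(-n/2,n/2]$. On the infinite line, let $Y_0$ be the clade formed at gap 0, and let $A$ and $B$ be its children. Let $Y_1\subset Y_2\subset\cdots$ be its successive ancestors, and let $t_j$ be the height of $Y_j$. Put
$$\ell_j=t_{j+1}-t_j,\qquad W_j=Y_j\setminus Y_{j-1},\qquad C=W_1,$$
and write $Y(t)=Y_j$ for $t_j\le t<t_{j+1}$. Whenever $|Y_j|\le n/4$, this clade and its stem are the same in $S$ as on the line.

When we explore outwards from gap 0, the two boundary gaps are known only to exceed the current time. This gives the following description.

* The height $t_0$ has density $\beta u$.
* The later heights $t_1,t_2,\dots$ arrive at rate $2\beta(t)$.
* Given these heights, $A,B,W_1,W_2,\dots$ are independent trees of ages $t_0,t_0,t_1,t_2,\dots$.

Put $c=\max(6,1/\beta_-)$ and
$$\Delta=c\ln N,\quad M=\lceil1+c\beta_+\rceil,\quad k_*=(100M)^3,\quad n_*=N^{5Mk_*},\quad J=\lceil\ln^2N\rceil,\quad\zeta=N^{-0.48}.$$

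**Lemma 5** *Outside a negligible event, the following hold on the line.*

* *(a) $t_2\le\Delta$, $\ t_J>(k_*+1)\Delta$, $\ |Y_J|>n_*$, and $|Y(k\Delta)|\le N^{Mk}$ for $1\le k\le k_*+1$.*
* *(b) $|Y_{j+3}|\le N^{0.3}|Y_j|$ for $0\le j\le J$.*
* *(c) At most two of $Y_0,\dots,Y_J,W_1,\dots,W_J$ have short stems.*
* *(d) If $\ell_0\ge\zeta$, then $1-e^{-\ell_0}>24\delta|Y_3|/|Y_0|$.*
* *(e) If $\ell_0<\zeta$, then $|Y_1|\le N^{0.04}$, and none of $A,B,C,Y_1$ has a short stem.*

The proof is a moment calculation, given in Appendix A.

### 4.2 Reduction to four clusters

Consider an internal branch of $S$ with four adjacent clusters $A,B\,|\,C,D$. Let $m_1,m_2,m_3$ be the averages of $w(ab|cd)$, $w(ac|bd)$ and $w(bc|ad)$ over $A\times B\times C\times D$. Define the *margin* of the branch by
$$\Gamma=m_1-\max(m_2,m_3).$$

If all four clusters occur in $T$, then the branch is present when $\Gamma>0$ and missed when $\Gamma<0$. This is because rearranging the four subtrees changes only quartets with one leaf in each. For a branch of length at least $\ell$, Hoeffding's inequality gives
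$$P(\Gamma\le0\mid S)\le2\exp\big(-N\min(\ell,1)^2/8\big). \tag{3}$$
Below, $\Gamma$ refers to the branch carried by gap 0.

**Proposition 6** *Let $n,N\to\infty$. Outside a negligible event, the following hold for every maximiser $T$.*

* *If $|Y_0|\le n/4$, then $Y_0$ is a cluster of $T$ when $\Gamma>0$, and is not one when $\Gamma<0$.*
* *If $|Y_0|>n/4$, then gap 0 carries no missed branch.*

*Proof* Assume the conclusions of Lemma 5. Given $S$, a quartet is inaccurate with probability at most $6e^{-2\ln^2N}$. When $n<n_*$, we may therefore assume that all quartets are accurate.

*A starting cluster for large $n$.* Suppose $n\ge n_*$, and put $K_k=Y(k\Delta)$. For any number of lineages in one population, the time $H$ to their common ancestor satisfies
$$\mathbb Ee^{H/2}\le\prod_{j\ge2}\Big(1-\frac1{j(j-1)}\Big)^{-1}<\infty. \tag{4}$$
So, except with probability $O(Ne^{-\Delta/2})=O(N^{-2})$, the lineages from $K_k$ coalesce by time $(k+1)\Delta$ in every gene, for every $k\le k_*$. The leaves below the resulting lineage at that time form a cluster between $K_k$ and $K_{k+1}$. This gives condition (i) of Lemma 4.

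On this event, the frequencies of a quartet with three leaves in $K_{k_*}$ and one outside $K_{k_*+1}$ do not depend on the outside leaf. Nor do its probabilities. A union bound over polynomially many quartets thus allows us to assume that every quartet with at least three leaves in $K_{k_*}$ is accurate. This gives (ii).

Consider the three time intervals $[k\Delta,50Mk\Delta]$ for $k=1,\,100M,\,(100M)^2$. A short stem meets at most one of them. By Lemma 5(c), condition (iii) holds for at least one of these values of $k$. Lemma 4 then shows that $K_k$ is a cluster of $T$. Write $K_k=Y_{j_0}$, where $j_0\ge2$ by Lemma 5(a), and put $Z_{j_0}=K_k$.

*Descent to $Y_0$.* Suppose now that $n\ge N^{0.05}$ and $|Y_0|\le n/4$. If $n<n_*$, let $j_0$ instead be the first index with $|Y_{j_0}|>n/4$, and put $Z_{j_0}=L$. In both cases $j_0\le J$ and $|Z_{j_0}|\le4|Y_{j_0}|$. Put $Z_j=Y_j$ for $j<j_0$.

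We claim that for each $j<j_0$,
$$1-e^{-\ell_j}>24\delta|Y_{j+3}|/|Y_j|\quad\Longrightarrow\quad Y_j\text{ is a cluster of }T. \tag{5}$$
By Lemma 5(b), the hypothesis of (5) holds whenever the stem of $Y_j$ is not short. We use downward induction on $j$. If $j+3\ge j_0$, take $i=j_0$. Otherwise, Lemma 5(c) and the induction hypothesis give $i\in\{j+1,j+2,j+3\}$ such that $Y_i$ is a cluster of $T$. In either case $|Z_i|\le4|Y_{j+3}|$, and Lemma 3 with $Z=Z_i$ proves (5).

If $\ell_0\ge\zeta$, then $Y_0$ is a cluster of $T$ by (5) and Lemma 5(d). In this case $\Gamma\le0$ is negligible, by (3).

If $\ell_0<\zeta$, then Lemma 5(e) gives $j_0\ge2$, and (5) shows that $Y_1$ is a cluster of $T$. Lemma 3 with $Z=Y_1$ shows the same for $A$, $B$ and $C$ (single leaves are always clusters). All four adjacent clusters are then present, so the margin decides the branch.

*Large clades.* An arc of $k\le n-1$ leaves is a clade when its two boundary gaps exceed its $k-1$ interior gaps. The clade of $S$ formed at gap 0 therefore has size $k\ge2$ with probability $2/(k(k+1))$. Given its size, its stem length has density at most $2\beta_+$.

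The event that gap 0 carries a branch with $k>n/4$ has probability $O(1/n)$, which is negligible if $n\ge n_*$. If $N^{0.05}\le n<n_*$, apply Lemma 3 to the smaller side of the branch, with $Z=L$. The probability that gap 0 carries a missed branch of this kind is
$$O\Big(\sum_{n/4<k\le n-2}\frac1{k^2}\cdot\frac{\delta n}{\min(k,n-k)}\Big)=O\Big(\frac{\delta\ln n}{n}\Big),$$
which is again negligible.

*Small $n$.* Finally, suppose $n<N^{0.05}$. By Lemma 3 with $Z=L$, every branch of length at least $N^{-0.44}$ is in $T$. By (3), we may assume that these branches have positive margins.

Two shorter internal branches would require two distinct pairs of gaps whose heights differ by less than $N^{-0.44}$. This has probability $O(n^4N^{-0.88})$, which is negligible. So there is at most one such branch, and it is decided by its margin. By (3) and the density bound above, the probability that gap 0 carries a branch with $k>n/4$ and $\Gamma\le0$ is $O(n^{-1}N^{-1/2})$. This is negligible because $n\to\infty$. $\square$

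### 4.3 The probability of a negative margin

For a centred Gaussian vector $(G_1,G_2,G_3)$, let $\sigma_{ij}$ be the standard deviation of $G_i-G_j$. Then
$$\int_0^\infty P\big(\max(G_2,G_3)-G_1>v\big)\,dv=\mathbb E\max_iG_i=\frac{\sigma_{12}+\sigma_{13}+\sigma_{23}}{2\sqrt{2\pi}}. \tag{6}$$
The second equality follows from symmetry and the identity $\max_iG_i-\min_iG_i=\frac12\sum_{i<j}|G_i-G_j|$.

**Lemma 7** *As $n,N\to\infty$, we have $\sqrt N\,P(|Y_0|\le n/4,\ \Gamma<0)\to\kappa$. The same holds with $\Gamma\le0$.*

*Proof* The pair $(t_0,\ell_0)$ has density
$$\beta(h)u(h)\cdot2\beta(h+\ell)\,\frac{u(h+\ell)^2}{u(h)^2}.$$
This is at most $2\beta_+\beta(h)u(h)$, and tends to $2\beta(h)^2u(h)$ as $\ell\to0$. Substitute $\ell=v/\sqrt N$. By (3), the range $\ell>1$ is negligible, and dominated convergence applies to the rest. It remains to find the conditional probability for fixed $h,v>0$.

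The age-$(h+\ell)$ tree $C$ can be coupled to equal an age-$h$ tree with probability tending to 1. So we may also fix $A,B,C$. For large $n$, the fourth adjacent cluster is $D=L\setminus Y_1$. Let $\xi^N$ be the vector of the three quartet fractions over $A\times B\times C\times D$ in a single gene. Given $S$, the vector $(m_1,m_2,m_3)$ is an average of $N$ independent copies of $\xi^N$.

For fixed $t$, the size of $Y(t)$ is bounded in probability, so all but a vanishing fraction of $D$ lies outside $Y(t)$. These leaves are outgroups to $Y_1$ in the gene tree, provided that the lineages of $Y_1$ coalesce by time $t$. By (4), this has probability arbitrarily close to 1 when $t$ is large. Also, the probability of a coalescence among these lineages during $[h,h+\ell]$ tends to 0. The conditional covariance of $\xi^N$ therefore converges in probability to that of the vector $\xi$ in Definition 1.

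Let $G$ be a centred Gaussian vector with this covariance. The vectors $\xi^N$ are bounded, and
$$\sqrt N\,\mathbb E[m_1-m_i\mid S]=\sqrt N(1-e^{-\ell})\to v\qquad(i=2,3).$$
By the central limit theorem for triangular arrays, $\sqrt N\,\Gamma$ converges in distribution to $v+G_1-\max(G_2,G_3)$. This limit has no atom at 0, since $v>0$.

We now integrate over $v$ using (6). As $A,B,C$ are exchangeable, each $\sigma_{ij}$ has mean $\mathbb E_h[\sigma]$. Integrating against $2\beta(h)^2u(h)\,dh$ gives $\kappa$. $\square$

### 4.4 Proof of Theorem 1

By Proposition 6 and Lemma 7, each gap carries a missed branch with probability $(\kappa+o(1))/\sqrt N$. A branch carried twice has one clade larger than $n/4$, so double counting is negligible by Proposition 6. Summing over the $n$ gaps and dividing by $n-3$ proves part 1.

For part 2, take a set $\mathcal G$ of consecutive gaps with $|\mathcal G|\sim\rho\sqrt N$. Fix $m$. For $g\in\mathcal G$, let $F_g$ be the event that, with $g$ in the role of gap 0,
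$$|Y_1|\le m,\qquad\ell_0\le m/\sqrt N,\qquad\Gamma<0.$$
The proof of Lemma 7 gives $\sqrt N\,P(F_g)\to\kappa_m$, where $\kappa_m\uparrow\kappa$ as $m\to\infty$. We compute the factorial moments of the number of these events that occur.

Consider $r$ distinct gaps. If all their events occur, the parent of each is one of its $2m$ nearest gaps, and is higher by at most $m/\sqrt N$. For each choice of parents, integrate out the $r$ heights, taking children before parents. Each height has density at most $\beta_+$. Hence
$$P(F_{g_1}\cap\dots\cap F_{g_r})\le(2m^2\beta_+/\sqrt N)^r.$$
Tuples containing two gaps within distance $N^{1/4}$ thus contribute $o(1)$ in total.

For any other tuple, the $r$ local configurations depend on disjoint sets of gaps, so they are independent. Given these configurations, the $r$ clades $Y_1$ remain in separate populations until a time that tends to infinity in probability. By (4) and the outgroup argument of Lemma 7, their vectors $\xi^N$ are asymptotically independent. The joint Gaussian limit therefore has independent blocks. Dominated convergence gives
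$$N^{r/2}P(F_{g_1}\cap\dots\cap F_{g_r})\to\kappa_m^r$$
along any sequence of such tuples, and hence uniformly.

The $r$th factorial moment thus tends to $(\rho\kappa_m)^r$, so the number of events $F_g$ is asymptotically Poisson with mean $\rho\kappa_m$. By Proposition 6 and Lemma 7, it differs from the number of missed branches carried by $\mathcal G$ with probability at most $\rho(\kappa-\kappa_m)+o(1)$. Letting $m\to\infty$ shows that the latter number is asymptotically Poisson with mean $\rho\kappa$.

If $n/\sqrt N\to\rho\in(0,\infty)$, we take $\mathcal G$ to be the set of all gaps. If $n/\sqrt N\to\infty$, we may take $\rho$ arbitrarily large, so $P(T=S)\to0$. If $n/\sqrt N\to0$, part 1 gives $P(T=S)\to1$. Every sequence has a subsequence of one of these three types, which proves part 2. $\square$

## 5 Sample complexity and other summary methods

Theorem 1 immediately gives the number of genes corresponding to either notion of accuracy.

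**Corollary 8** *Under the model of Section 2, let $n\to\infty$.*

1. *If $\epsilon\to0$ and $N\sim(\kappa/\epsilon)^2$, then $\mathbb E[\mathrm{RF}]\sim\epsilon$. For birth–death trees,*
$$\Big(\frac\kappa\epsilon\Big)^2\le\frac3\pi\Big(\frac{\lambda-\mu/2}{\epsilon}\Big)^2.$$
2. *If $\epsilon\in(0,1)$ is fixed and $N\sim\big(\kappa n/\ln(1-\epsilon)\big)^2$, then $P(T\ne S)\to\epsilon$.*

The first bound involves only the diversification rates and the target accuracy. It requires no knowledge of the shortest branch or of the number of species.

Quartet frequencies do not contain all the information in the gene tree topologies, so we may ask whether another summary method does much better.

**Theorem 9** *Under the model of Section 2, there is a constant $\kappa_*\in(0,\kappa]$, depending only on $\beta$, with the following property. As $n,N\to\infty$, every method that infers a tree from the rooted or unrooted gene tree topologies misses an expected fraction at least $(\kappa_*-o(1))/\sqrt N$ of the internal branches. This holds even if the method knows $\beta$. For Yule trees,*
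$$\lim_{\lambda\to0}\frac{\kappa_*}{\lambda}=\lim_{\lambda\to0}\frac{\kappa}{\lambda}=\sqrt{\frac3\pi}.$$

The proof uses Le Cam's method of local asymptotic normality (see van der Vaart, 1998), and is given in Appendix B.

## 6 Discussion

We have determined the first-order error of ASTRAL on birth–death species trees, for any relative growth of the numbers of genes and species. The square-root law is compatible with the exponential decay found by Chan et al. (2022). Any given branch is eventually recovered at an exponential rate. For each $N$, however, a fraction of order $N^{-1/2}$ of the branches is still too short to resolve. Proposition 6 shows that these branches account for the error to first order, and that their effect on the rest of the tree is of lower order.

Our results are asymptotic, and the proof does not give useful error terms for moderate $N$. They concern an exact maximiser of the quartet score, so they do not automatically apply to heuristic searches. We also assume error-free, unlinked gene trees and a constant population size.

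The argument of Section 3 uses only a few properties of the gene evolution process. These are a positive quartet margin, the symmetry in (D3), and the cluster condition in Lemma 4. It would be interesting to know whether the last of these can be weakened to allow gene tree error or long-range transfer. It also remains to compare ASTRAL with the best possible method at higher speciation rates, where we do not claim that $\kappa_*$ is attained.

## Appendix A Proof of Lemma 5

Put $s_j=-\ln u(t_j)$, $s_{-1}=s_0$, $W_{-1}=A$ and $W_0=B$. Then $s_0$ is exponential with rate 1, and the increments $s_{j+1}-s_j$ for $j\ge0$ are exponential with rate 2. All of these are independent. We also have $\beta_-\ell_j\le s_{j+1}-s_j\le\beta_+\ell_j$.

Given the heights, $|W_j|$ is geometric with mean $e^{s_j}$. We may therefore write
$$|W_j|=\Big\lceil\frac{E_j}{-\ln(1-e^{-s_j})}\Big\rceil,$$
where the $E_j$ are independent rate-1 exponentials, independent of the heights. Since $e^{-s}\le-\ln(1-e^{-s})\le1/(e^s-1)$,
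$$\tfrac12e^{s_j}\min(1,E_j)\le|W_j|\le e^{s_j}(1+E_j). \tag{A1}$$

**(a)** Except with probability $O(J/N)$, we have
$$s_2\le\ln N,\qquad s_J\ge J/4,\qquad E_J\ge1/N,\qquad\sum_{j=-1}^J(1+E_j)\le N.$$
The first inequality gives $t_2\le\Delta$. The next two give $t_J\ge J/(4\beta_+)$ and $|Y_J|\ge e^{J/4}/(2N)$. The last gives $|Y(t)|\le Ne^{\beta_+t}$ for $t<t_J$. These imply (a) for large $N$.

**(b)** The clade $Y_j$ contains $W_{j-1}$ and $W_j$. By (A1),
$$\frac{|Y_{j+3}|}{|Y_j|}\le R_j:=\frac{3e^{s_{j+3}-s_{j-1}}\,(3+E_{j+1}+E_{j+2}+E_{j+3})}{\min\{1,\max(E_{j-1},E_j)\}}.$$
This is a product of boundedly many independent factors, each with finite moments of all orders below 2. Hence $\sup_j\mathbb E R_j^{1.9}<\infty$. By Markov's inequality, (b) fails with probability $O(JN^{-0.57})$.

**(c)** A short stem for $Y_j$ requires $s_{j+1}-s_j<\beta_+\eta$. These events are independent, and each has probability at most $2\beta_+\eta$. Given the heights, the trees $W_j$ are independent. Each has a node within $\eta$ of its age with probability at most $\beta_+\eta$. Any three specified stems are thus all short with probability $O(\eta^3)$. So (c) fails with probability $O(J^3N^{-0.57})$.

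**(d)** When $\ell_0\ge\eta$, this follows from (b). For the remaining case, write $R_0=e^{s_1-s_0}R'$. Here $R'$ is independent of $s_1-s_0$ and has a finite moment of order $1.9$. If $\zeta\le\ell_0<\eta$ and (d) fails, then $\ell_0=O(\delta R')$. This forces both $s_1-s_0=O(\delta R')$ and $R'\ge N^{0.01}$. The probability of this is
$$O\big(\delta\,\mathbb E[R';\,R'\ge N^{0.01}]\big)=O(\delta N^{-0.009})=o(N^{-1/2}).$$

**(e)** The event $\ell_0<\zeta$ implies $s_1-s_0<\beta_+\zeta$, which has probability $O(\zeta)$. Condition on the latter event. By (A1),
$$|Y_1|\le2e^{s_0}(3+E_{-1}+E_0+E_1),$$
so $|Y_1|>N^{0.04}$ with conditional probability $O(N^{-0.04})$. As in (c), one of the four stems is short with conditional probability $O(\eta)$. Hence (e) fails with probability $O(N^{-0.52})$. $\square$

## Appendix B Proof of Theorem 9

**A three-way testing problem.** Mark gap 0, and restrict attention to the event that $|Y_1|\le n/4$ and $C$ has no node above $t_0$. List the subtrees $A,B,C$ in uniformly random order as $A_1,A_2,A_3$.

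The marked tree is then described by a triple $(\omega,i,\ell)$. Here $A_i$ is the subtree that joins last, and $\ell=\ell_0$. The variable $\omega$ records everything else about the labelled tree, including $h=t_0$ and $d=t_2-h$. It does not record the circular order.

Write $q=\beta u$. The density of a labelled tree is proportional to the product of $q$ over its node heights, multiplied by $u$ at the root height. It does not otherwise depend on the topology. The law of $(\omega,i,\ell)$ therefore has the form
$$\nu(d\omega)\cdot\frac13\cdot\frac{q(h+\ell)}{q(h)}\,d\ell,\qquad0<\ell<d .$$

By Section 4.1, the joint density of $(h,\ell,d)$ and the event that $C$ has no node above $h$ is
$$2\beta(h)\,q(h+\ell)\cdot2\beta(h+d)\frac{u(h+d)^2}{u(h)^2}.$$
This identifies the marginal of $\nu$ on $(h,A_1,A_2,A_3,d)$ as the restriction to $\sum_i|A_i|\le n/4$ of a measure $\nu_\infty$ that does not depend on $n$. Under $\nu_\infty$, the height $h$ has density $2\beta(h)^2u(h)$. Given $h$, the $A_i$ are independent age-$h$ trees, and $d$ exceeds $x$ with probability $u(h+x)^2/u(h)^2$.

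An inferred tree contains at most one of the three candidate clusters. The probability of missing the marked branch is thus at least the Bayes error for guessing $i$.

We give the method additional information, which can only reduce this error. We reveal $\omega$, and for each gene we reveal a record $O$. This consists of the genealogy of $Y_1$ up to time $h$, and the ordered list of its coalescences during $(h,h+d)$, both without times. Given $\omega$ and $O$, the law of the gene tree topology does not depend on $(i,\ell)$. It therefore suffices to consider tests based on these records.

**The Gaussian limit.** For fixed $\omega$, the record takes finitely many values. Its law $P_{i,\ell}$ is smooth in $\ell$. The law $P_0=P_{i,0}$ does not depend on $i$, and gives each possible record positive probability. Let
$$\psi_i(O)=\partial_\ell\ln P_{i,\ell}(O)\big|_{\ell=0},\qquad I_{ij}=\mathbb E_0[\psi_i\psi_j].$$
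Let $\mathcal L_i(v)$ be the likelihood ratio of $P_{i,v/\sqrt N}$ to $P_0$ for the $N$ records, and put
$$\Lambda_i^N=\int_0^{d\sqrt N}\mathcal L_i(v)\,\frac{q(h+v/\sqrt N)}{q(h)}\,dv .$$
The Bayes rule chooses the largest $\Lambda_i^N$. Its error, multiplied by $\sqrt N$, is
$$\int\mathbb E_0\,g(\Lambda^N)\,d\nu,$$
where $g$ is one third of the sum of the two smallest coordinates.

By Taylor expansion and the law of large numbers, uniformly for bounded $v$,
$$\ln\mathcal L_i(v)=vH_i^N-\tfrac12v^2I_{ii}+o_P(1).$$
Here $H^N$ is the sum of the $N$ score vectors divided by $\sqrt N$. It converges in distribution to a centred Gaussian vector $H$ with covariance $I$. Define
$$\Lambda_i=\int_0^\infty e^{vH_i-v^2I_{ii}/2}\,dv,\qquad r(I)=\mathbb E\,g(\Lambda),\qquad\kappa_*=\int r(I)\,d\nu_\infty .$$

The function $g$ is continuous, non-negative and non-decreasing in each coordinate. Truncating the integrals over $v$, passing to the limit, and then removing the truncation gives $\liminf\mathbb E_0\,g(\Lambda^N)\ge r(I)$. The same argument shows that $r$ is lower semicontinuous.

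By Fatou's lemma, the marked branch is missed with probability at least $(\kappa_*-o(1))/\sqrt N$. Distinct gaps with $|Y_1|\le n/4$ carry distinct branches, so summing over the gaps proves the lower bound. Since every $\Lambda_i$ is positive, $\kappa_*>0$. Applying the bound to ASTRAL gives $\kappa_*\le\kappa$.

**Slow speciation.** Suppose that a record has $k$ lineages at time $h$ and $m$ later coalescences. Let $b_i$ be the number of pairs of these lineages with exactly one member from $A_i$. Under $P_{i,\ell}$, these pairs cannot coalesce before time $h+\ell$. Expanding the likelihood ratio to first order in $\ell$ gives
$$\psi_i(O)=b_i-\phi(O)\,\mathbf 1\{\text{the first coalescing pair is one of these}\},$$
where $\phi(O)$ is the density at zero of the first waiting time, under $P_0$ and given $O$. When $m=0$, the second term is absent.

Given $O$, the $m$ waiting times are independent exponentials with rates
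$$\binom{k-j+1}2-\binom{k-m}2,\qquad j=1,\dots,m,$$
conditioned to have sum less than $d$. For $d\ge1$, the density $\phi$ is therefore bounded in terms of $|Y_1|$. As $d\to\infty$, it tends to $\binom k2-\binom{k-m}2$.

For Yule trees, multiply all times by $\lambda$. The measure $\nu_\infty/\lambda$ then becomes a fixed measure of mass 2. Fix a rescaled configuration and let $\lambda\to0$. In the original units, $d$ and the stems of the three subtrees tend to infinity. Hence $k=3$ and $m=2$ with probability tending to 1. The scores are bounded, and on this event
$$\psi_i\to3\cdot\mathbf 1\{\text{the first pair avoids }A_i\}-1 .$$
Thus $I$ tends to the matrix $I^0$ with diagonal entries $2$ and off-diagonal entries $-1$.

For $I^0$, the $\Lambda_i$ are ordered in the same way as the $H_i$. Weighting by $e^{vH_1-v^2}$ shifts the mean of $H$ to $(2v,-v,-v)$. By symmetry and (6),
$$r(I^0)=\int_0^\infty P\big(\max(H_2,H_3)-H_1>3v\big)\,dv=\frac13\cdot\frac{3\sqrt6}{2\sqrt{2\pi}}=\frac12\sqrt{\frac3\pi}.$$
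Lower semicontinuity and Fatou's lemma give $\liminf_{\lambda\to0}\kappa_*/\lambda\ge\sqrt{3/\pi}$. Since $\kappa_*\le\kappa\le\sqrt{3/\pi}\,\lambda$ by (1), both limits follow. $\square$
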